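\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Outer reflected forward-backward splitting with variable step sizes:\\
a sharp condition for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
The outer reflected forward-backward splitting algorithm of Yu, Zong and Tang finds a zero of $A+B+C$, where $A$ is maximally monotone, $B$ is monotone and $L$-Lipschitz, and $C$ is cocoercive. We extend its convergence theorem to variable step sizes $\lambda_k$ and inexact evaluations. Apart from an explicit bound on the steps, we require that the products $\lambda_{k-1}\lambda_k$ be the sum of a sequence of bounded variation and a square-summable sequence. This requirement is sharp in two senses. First, every periodic sequence of steps with least period at least three, however small, produces divergence in the plane. Second, for nonincreasing $\varepsilon_k$ and $\delta_k$, the bounds $|\lambda_k-\lambda|\le\varepsilon_k$ and $|\lambda_{k+1}-\lambda_k|\le\delta_k$ guarantee convergence if and only if $\sum_k\min\{\varepsilon_k^2,\delta_k\}<\infty$. When $C=0$, the exact threshold for the mean of a periodic sequence of steps is $1/(2L)$, whereas constant steps must stay below $1/(3L)$. As an application, we obtain a linesearch that needs no global Lipschitz constant.

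\section{Introduction}

Many problems in imaging and learning can be written as monotone inclusions, and splitting algorithms solve them by treating each operator separately. The step sizes of these algorithms are often adjusted during the iteration. We study which adjustments are allowed for one algorithm for the following problem.

\medskip
\textbf{Problem 1.} On a real Hilbert space $H$, let $A:H\to2^H$ be maximally monotone, let $B:H\to H$ be monotone and $L$-Lipschitz, and let $C:H\to H$ be $\beta$-cocoercive, where $L,\beta>0$. Assuming that $Z:=\operatorname{zer}(A+B+C)$ is nonempty,
\begin{equation}\label{prob}
\text{find } x\in H \text{ such that } 0\in Ax+Bx+Cx.
\end{equation}

The cases $B=0$ and $C=0$ are solved by the forward-backward algorithm \cite{LM} and by Tseng's algorithm \cite{Tseng}, respectively. Brice\~no-Arias and Davis \cite{BD} combined them into
\begin{equation}\label{fbhf}
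p_k=J_{\lambda_kA}(x_k-\lambda_kBx_k-\lambda_kCx_k),\qquad x_{k+1}=p_k-\lambda_k(Bp_k-Bx_k).
\end{equation}
Here the steps may vary arbitrarily in a compact subinterval of $(0,\chi)$, where $\chi=4\beta/(1+\sqrt{1+16\beta^2L^2})$. The reflected algorithms of Malitsky and Tam \cite{MT} and of Cevher and V\~u \cite{CV} evaluate $B$ only once per iteration. For $C=0$, the former also admits variable steps and a linesearch.

Csetnek, Malitsky and Tam \cite{CMT} placed the reflection outside the resolvent. Yu, Zong and Tang \cite{YZT} added the operator $C$ and obtained the outer reflected forward-backward splitting (ORFBS) algorithm
\begin{equation}\label{const}
x_{k+1}=J_{\lambda A}(x_k-\lambda Bx_k-\lambda Cx_k)-\lambda(Bx_k-Bx_{k-1}).
\end{equation}
For $C=0$, it converges when $\lambda<1/(3L)$ \cite{CMT}. The main theorem of \cite{YZT} gives convergence for general $C$ under conditions that force $\lambda L+\lambda/(2\beta)<1/6$. Fan, Qin and Tan \cite{FQT} allowed $\lambda<2/(9L+3/\beta)$, and Rold\'an \cite[Proposition 3.5]{Roldan} enlarged the range to
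\begin{equation}\label{roldan}
3\lambda L+\frac{3\lambda}{2\beta}(1+\lambda^2L^2)<1.
\end{equation}
A version with nonlinear kernels and momentum is studied in \cite{QGZT}. In all these results on ORFBS the step size is constant. A linesearch is posed as an open problem in \cite[Section 5]{CMT}, and inexact evaluations are posed as one in \cite[Section 5]{YZT}. The closest result on variable steps that we know concerns the Douglas--Rachford algorithm, from which \eqref{const} was derived: Lorenz and Tran-Dinh \cite{LT} proved its convergence for steps of bounded variation.

We consider the iteration
\begin{equation}\label{alg}
x_{k+1}=J_{\lambda_kA}(x_k-\lambda_kBx_k-\lambda_kCx_k)-\lambda_{k-1}(Bx_k-Bx_{k-1}),\qquad k\ge0,
\end{equation}
with $x_{-1},x_0\in H$ and positive steps $\{\lambda_k\}_{k\ge-1}$. In contrast to \eqref{fbhf}, no bound on the size of the steps is enough to make it converge. Its behaviour is governed by the products of consecutive steps. We prove the following.
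\begin{itemize}
\item[(1)] All conclusions of the main theorem of \cite{YZT} hold for \eqref{alg}, also with errors, if the steps obey an explicit bound and $\{\lambda_{k-1}\lambda_k\}$ has bounded variation up to a square-summable term (Theorem \ref{main}). The steps themselves need not converge.
\item[(2)] The condition on the products is necessary for every periodic sequence (Theorem \ref{periodic}). It also gives the exact criterion for perturbations of a constant step under nonincreasing bounds (Theorem \ref{envelope}).
\item[(3)] For $C=0$, periodic steps can guarantee convergence exactly for the mean values below $1/(2L)$ (Corollary \ref{mean}). This is the bound conjectured in the preprint version of \cite{CMT}, which fails for constant steps.
\item[(4)] With a linesearch, it suffices that $B$ be Lipschitz on bounded sets, or merely continuous if $H$ is finite-dimensional (Theorem \ref{ls}).
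\end{itemize}

Section 2 collects the tools we need. Section 3 contains the convergence analysis, and Section 4 shows that it is sharp. Section 5 treats the linesearch, and Section 6 lists some open questions.

\section{Preliminaries}

We use the terminology of \cite{BC}. In particular, $J_{\lambda A}=(I+\lambda A)^{-1}$, the symbol $\rightharpoonup$ denotes weak convergence, and $C$ is $\beta$-cocoercive if $\ip{Cx-Cy}{x-y}\ge\beta\|Cx-Cy\|^2$ for all $x,y$. If $C=0$, then $\beta$ may be taken arbitrarily large. A real sequence $\{v_k\}$ has \emph{bounded variation} if $\sum_k|v_{k+1}-v_k|<\infty$. The next three lemmas are standard and can be found in \cite{BC}.

\begin{lemma}\label{facts}
Let $A$ be maximally monotone.
\begin{itemize}
\item[\rm(i)] The graph of $A$ is sequentially closed in $H^{\rm weak}\times H^{\rm strong}$.
\item[\rm(ii)] $J_{\lambda A}$ is nonexpansive, and as $\lambda\downarrow0$, $J_{\lambda A}x$ converges strongly to the projection of $x$ onto $\overline{\operatorname{dom}}\,A$.
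\item[\rm(iii)] If $T:H\to H$ is monotone and continuous, then $T$ and $A+T$ are maximally monotone.
\end{itemize}
Moreover, every monotone operator has a maximally monotone extension.
\end{lemma}

\begin{lemma}\label{qf}
Let $V_k,y_k,\alpha_k\ge0$ satisfy $\sum_k\alpha_k<\infty$ and $V_{k+1}+y_k\le(1+\alpha_k)V_k+\alpha_k$ for large $k$. Then $\{V_k\}$ converges and $\sum_ky_k<\infty$.
\end{lemma}

\begin{lemma}[Opial]\label{opial}
Let $S$ be a nonempty subset of a Hilbert space. If $\{\|z_k-z\|\}$ converges for each $z\in S$ and all weak sequential cluster points of $\{z_k\}$ lie in $S$, then $\{z_k\}$ converges weakly to a point of $S$.
\end{lemma}

\section{Main algorithm and convergence analysis}

Put
\[
\sigma_k=\lambda_{k-1}\lambda_k,\qquad \kappa_k=1-\frac{\lambda_k}{2\beta},\qquad
q_k=\lambda_{k-1}+\frac{\lambda_{k-1}+\lambda_k}{\kappa_k}\quad(\text{when }\kappa_k>0).
\]
For a sequence $\{x_k\}$ and a point $x\in Z$, we write
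\begin{gather*}
p_k=J_{\lambda_kA}(x_k-\lambda_kBx_k-\lambda_kCx_k),\qquad d_k=p_k-x_k,\qquad s_k=x_{k+1}-x_k,\\
g_k=Bx_k-Bx_{k-1},\qquad e_k=\lambda_{k-1}g_k,\qquad w_k=x_k-e_k,\\
b_k=Bx_k-Bx,\qquad c_k=Cx_k-Cx,\qquad h_k=2\lambda_k\beta\Big\|c_k+\frac{d_k}{2\beta}\Big\|^2.
\end{gather*}
Thus \eqref{alg} reads $x_{k+1}=p_k-e_k$, or $s_k=d_k-e_k$.

The first lemma plays the role of \cite[Lemma 3]{CMT} and \cite[Lemma 3.1]{YZT}. Those lemmas follow the point $x_k+\lambda Bx_{k-1}$. We follow $w_k$ instead, so that the only weight that has to telescope is $\sigma_k$. The Lipschitz property of $B$ is not used.

\begin{lemma}\label{key}
Let $x\in Z$ and suppose that $x_{k+1}=p_k-e_k$ for some $k$. Then
\begin{equation}\label{energy}
\|w_{k+1}-x\|^2+\sigma_k\big(\|b_k\|^2-\|b_{k-1}\|^2\big)+D_k+h_k\le\|w_k-x\|^2,
\end{equation}
where $D_k=\kappa_k\|d_k\|^2+2\ip{d_k}{e_k}+\sigma_k\|g_k\|^2-\|e_{k+1}\|^2$. If $\kappa_k>0$, then
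\begin{equation}\label{Dk}
D_k\ge\frac{\lambda_k}{q_k}\|s_k\|^2-\lambda_{k-1}(q_k-\lambda_{k-1})\|g_k\|^2-\|e_{k+1}\|^2.
\end{equation}
\end{lemma}

\begin{proof}
We have $-d_k/\lambda_k-(B+C)x_k\in Ap_k$ and $-(B+C)x\in Ax$, so
\begin{equation}\label{monA}
\ip{d_k+\lambda_kb_k+\lambda_kc_k}{p_k-x}\le0.
\end{equation}
Since $w_{k+1}-w_k=d_k-e_{k+1}$, we have $d_k+\lambda_kb_k=(w_{k+1}-w_k)+\lambda_kb_{k+1}$. We treat the three resulting terms of \eqref{monA} in turn. From $p_k-w_k=d_k+e_k$ and $p_k-w_{k+1}=e_k+e_{k+1}$,
\[
2\ip{w_{k+1}-w_k}{p_k-x}=\|w_{k+1}-x\|^2-\|w_k-x\|^2+\|d_k+e_k\|^2-\|e_k+e_{k+1}\|^2.
\]
From $p_k=x_{k+1}+e_k$ and the monotonicity of $B$,
\begin{align*}
2\lambda_k\ip{b_{k+1}}{p_k-x}&\ge2\lambda_k\ip{b_{k+1}}{e_k}=2\ip{e_{k+1}}{e_k}+2\sigma_k\ip{b_k}{g_k}\\
&=2\ip{e_{k+1}}{e_k}+\sigma_k\big(\|b_k\|^2-\|b_{k-1}\|^2+\|g_k\|^2\big).
\end{align*}
From the cocoercivity of $C$,
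\[
2\lambda_k\ip{c_k}{p_k-x}\ge2\lambda_k\beta\|c_k\|^2+2\lambda_k\ip{c_k}{d_k}=h_k-\frac{\lambda_k}{2\beta}\|d_k\|^2.
\]
Adding these relations gives \eqref{energy}. Next, substitute $d_k=s_k+\lambda_{k-1}g_k$ and use $\kappa_kq_k=\lambda_k+(1+\kappa_k)\lambda_{k-1}$ to get
\begin{align*}
D_k+\|e_{k+1}\|^2-\|e_k\|^2
&=\kappa_k\|s_k\|^2+2(1+\kappa_k)\lambda_{k-1}\ip{s_k}{g_k}+\lambda_{k-1}\kappa_kq_k\|g_k\|^2\\
&=\frac{\lambda_k}{q_k}\|s_k\|^2-\lambda_{k-1}q_k\|g_k\|^2+\frac{(1+\kappa_k)\lambda_{k-1}}{q_k}\|s_k+q_kg_k\|^2.
\end{align*}
Dropping the last term gives \eqref{Dk}.
\end{proof}

The second lemma turns estimates into convergence. It will be used three times.

\begin{lemma}\label{close}
In Problem 1, replace the Lipschitz property of $B$ by uniform continuity on bounded sets. Let $\{x_k\}\subset H$, $\inf_k\lambda_k>0$, $\sum_k\|d_k\|^2<\infty$ and $\sigma>0$. Suppose that, for every $x\in Z$, $\sum_kh_k<\infty$ and $\|x_k-x\|^2+\sigma\|Bx_k-Bx\|^2$ converges. Then there is $\bar x\in Z$ such that
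\begin{equation}\label{concl}
{\rm(i)}\ \sum_k\|Cx_k-C\bar x\|^2<\infty,\qquad{\rm(ii)}\ x_k\rightharpoonup\bar x,\qquad{\rm(iii)}\ Bx_k\rightharpoonup B\bar x.
\end{equation}
\end{lemma}

\begin{proof}
The summability of $h_k$ and $\|d_k\|^2$ gives $\sum_k\|c_k\|^2<\infty$ for every $x\in Z$. The sequence $\{(x_k,Bx_k)\}$ is bounded. Let $(\bar x,\bar y)$ be the weak limit of a subsequence indexed by $k_n$. The vectors
\begin{equation}\label{resid}
-d_k/\lambda_k+(B+C)p_k-(B+C)x_k\in(A+B+C)p_k
\end{equation}
tend to zero, so $\bar x\in Z$ by Lemma \ref{facts}. Now \eqref{monA} with $x=\bar x$, together with $d_k,c_k\to0$, yields $\limsup_k\ip{Bx_k-B\bar x}{x_k-\bar x}\le0$. Hence $\limsup_n\ip{Bx_{k_n}-Bz}{x_{k_n}-\bar x}\le0$ for every $z\in H$. Passing to the upper limit in
\[
0\le\ip{Bx_{k_n}-Bz}{x_{k_n}-\bar x}+\ip{Bx_{k_n}-Bz}{\bar x-z}
\]
gives $\ip{\bar y-Bz}{\bar x-z}\ge0$, and so $\bar y=B\bar x$ by maximality. Finally, apply Lemma \ref{opial} to the set $\{(x,Bx):x\in Z\}$ in $H\times H$ with the norm $(\|x\|^2+\sigma\|y\|^2)^{1/2}$.
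\end{proof}

We can now state the main convergence theorem.

\begin{theorem}\label{main}
In the setting of Problem 1, let $x_{-1},x_0\in H$ and
\[
x_{k+1}=J_{\lambda_kA}(x_k-\lambda_kBx_k-\lambda_kCx_k)-\lambda_{k-1}(Bx_k-Bx_{k-1})+\eta_k.
\]
Assume that
\begin{itemize}
\item[\rm(a)] $0<\liminf_k\lambda_k\le\limsup_k\lambda_k<2\beta$ and $\limsup_kL^2q_kq_{k+1}<1$;
\item[\rm(b)] $\lambda_{k-1}\lambda_k=v_k+r_k$, where $\{v_k\}$ has bounded variation and $\sum_kr_k^2<\infty$;
\item[\rm(c)] $\|\eta_k\|\le\xi_k+\zeta_k\|x_k-x_{k-1}\|$, where $\xi_k,\zeta_k\ge0$ and $\sum_k(\xi_k+\zeta_k^2)<\infty$.
\end{itemize}
Then there is $\bar x\in Z$ for which {\rm(i)--(iii)} of \eqref{concl} hold.
\end{theorem}

\begin{proof}
By (a) and (b), $\sigma_k$ and $v_k$ have a common limit $\sigma>0$. Also, $q_k$ is eventually bounded, and there is $\delta>0$ such that, for large $k$,
\[
v_{k-1}\ge\frac\sigma2,\qquad\frac{\lambda_k}{q_k}\big(1-L^2q_kq_{k+1}\big)\ge3\delta.
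\]
Only large $k$ are considered below. Fix $x\in Z$ and define, for $y\in H$,
\begin{align*}
\mathcal V_k(y)={}&\|y-\lambda_{k-1}(By-Bx_{k-1})-x\|^2+\lambda_{k-1}(q_k-\lambda_{k-1})\|By-Bx_{k-1}\|^2\\
&+v_{k-1}\|b_{k-1}\|^2+3\delta\|y-x_{k-1}\|^2.
\end{align*}
All four terms are nonnegative. Put $V_k=\mathcal V_k(x_k)$ and $\widetilde V_{k+1}=\mathcal V_{k+1}(p_k-e_k)$.

Apply Lemma \ref{key} with $p_k-e_k$ in place of $x_{k+1}$. Using the Lipschitz property of $B$ between $x_k$ and $p_k-e_k$, and the choice of $\delta$, we obtain
\[
\widetilde V_{k+1}+h_k\le V_k-3\delta\|s_{k-1}\|^2+(v_k-v_{k-1})\|b_{k-1}\|^2-r_k\big(\|b_k\|^2-\|b_{k-1}\|^2\big).
\]
Since $\|b_k\|^2-\|b_{k-1}\|^2=2\ip{b_{k-1}}{g_k}+\|g_k\|^2$ and $\|g_k\|\le L\|s_{k-1}\|$, the last term is at most
\[
\frac{2L^2r_k^2}{\delta}\|b_{k-1}\|^2+\Big(\frac\delta2+L^2|r_k|\Big)\|s_{k-1}\|^2.
\]
Moreover, $\|b_{k-1}\|^2\le2V_k/\sigma$ and $r_k\to0$. Hence there is a summable sequence $\alpha_k\ge0$ with
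\begin{equation}\label{exactstep}
\widetilde V_{k+1}+h_k+2\delta\|s_{k-1}\|^2\le(1+\alpha_k)V_k.
\end{equation}

The function $\sqrt{\mathcal V_{k+1}}$ is the norm of a Lipschitz map from $H$ to $H^4$, whose constant $K$ can be chosen independently of $k$. Therefore (c) and Young's inequality give
\begin{align*}
V_{k+1}&\le\big(\widetilde V_{k+1}^{1/2}+K\|\eta_k\|\big)^2\\
&\le\Big(1+K\xi_k+\frac{2K^2\zeta_k^2}{\delta}\Big)\widetilde V_{k+1}+\Big(\frac\delta2+2K^2\zeta_k^2\Big)\|s_{k-1}\|^2+K\xi_k+2K^2\xi_k^2.
\end{align*}
Together with \eqref{exactstep}, this yields
\[
V_{k+1}+h_k+\delta\|s_{k-1}\|^2\le(1+\alpha_k')V_k+\alpha_k'
\]
for a summable sequence $\alpha_k'\ge0$. By Lemma \ref{qf}, $\{V_k\}$ converges and $\sum_k(h_k+\|s_k\|^2)<\infty$. It follows that $d_k=s_k+e_k-\eta_k$ is square summable, that $\{x_k\}$ is bounded, and that $V_k-\|x_k-x\|^2-\sigma\|b_k\|^2\to0$. Lemma \ref{close} completes the proof.
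\end{proof}

\begin{remark}\label{remconst}
If $\lambda_k\to\lambda>0$, in particular if the step is constant, then (a) becomes
\begin{equation}\label{range}
\lambda<2\beta,\qquad 3\lambda L+\frac{\lambda}{2\beta}(1-\lambda L)<1.
\end{equation}
This is weaker than the conditions of \cite{YZT} and than \eqref{roldan}, so Theorem \ref{main} contains those convergence results for \eqref{const}.

For $C=0$, the range is $\lambda<1/(3L)$ and cannot be enlarged. Indeed, take $H=\mathbb C\cong\R^2$, $Ax=ix/\lambda$ and $Bx=ix/(3\lambda)$. Then $x_k=(-i)^k$ satisfies \eqref{const}. This obstruction is not new: as far as we recall, an example of this kind is credited to S.~Banert in the journal version of \cite{CMT}.
\end{remark}

\begin{remark}\label{remvar}
Condition (b) holds if $\lambda_k=y_k+r_k'$, where $\{y_k\}$ has bounded variation and $\{r_k'\}$ is square summable: take $v_k=y_{k-1}y_k$. For such steps, (c) also covers the variant of \eqref{alg} with $\lambda_k$ in front of the reflected term. Since the resolvent is nonexpansive, (c) covers summable errors in the evaluations of $J_{\lambda_kA}$, $B$ and $C$. This answers the question on inexactness in \cite{YZT}.
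\end{remark}

Condition (b) also holds when the steps alternate between two values $\alpha$ and $\gamma$. For $C=0$, condition (a) is then $(\alpha+2\gamma)(2\alpha+\gamma)L^2<1$. It admits, for instance, $\alpha=0.6/L$ and $\gamma=0.08/L$, whose mean exceeds $1/(3L)$. If we formally set $\gamma=0$, two steps of \eqref{alg} become one step of \eqref{fbhf}. The next theorem shows that the whole range of \eqref{fbhf} is recovered when $\gamma$ is small.

\begin{theorem}\label{longshort}
In the setting of Problem 1, let $0<S<\chi$. There is $\gamma_0>0$, depending only on $S$, $L$ and $\beta$, with the following property. If $0<\gamma\le\gamma_0$, $\lambda_k=S-\gamma$ for even $k$ and $\lambda_k=\gamma$ for odd $k$, then the iterates \eqref{alg} satisfy \eqref{concl} for some $\bar x\in Z$.
\end{theorem}

\begin{proof}
The inequality $S<\chi$ means that $4\delta:=1-S/(2\beta)-L^2S^2>0$. Let $\gamma\le S/2$ and $\alpha=S-\gamma$. The constants in $O(\cdot)$ depend only on $S$, $L$ and $\beta$. Fix an even $k$ and put $N=\|s_k\|+\|s_{k-1}\|$. Then
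\[
e_k=O(\gamma N),\qquad d_k=s_k+O(\gamma N),\qquad\|e_{k+1}\|\le SL\|s_k\|.
\]
Since $a:=-d_k/\alpha-(B+C)x_k\in Ap_k$, we have $p_k=J_{\gamma A}(p_k+\gamma a)$. By nonexpansiveness,
\[
\|p_{k+1}-p_k\|\le\big\|-e_k+\gamma d_k/\alpha-\gamma\big((B+C)x_{k+1}-(B+C)x_k\big)\big\|=O(\gamma N).
\]
Hence $d_{k+1}=p_{k+1}-p_k+e_k=O(\gamma N)$. As $SL<1$, it follows that $\|s_{k+1}\|\le\|s_k\|+O(\gamma N)$ and $e_{k+2}=O(\gamma N)$. The definition of $D_k$ now gives
\[
D_k+D_{k+1}\ge4\delta\|s_k\|^2-O(\gamma N^2)\ge2\delta\|s_k\|^2+2\delta\|s_{k+1}\|^2-O(\gamma N^2).
\]
Fix $x\in Z$ and put $V_k=\|w_k-x\|^2+\alpha\gamma\|b_{k-1}\|^2+2\delta\|s_{k-1}\|^2$. If $\gamma$ is small enough, adding \eqref{energy} for $k$ and $k+1$ yields
\[
V_{k+2}+\delta\big(\|s_k\|^2+\|s_{k-1}\|^2\big)+h_k+h_{k+1}\le V_k\qquad(k\text{ even}).
\]
Thus $h_k$, $\|s_k\|^2$ and $\|d_k\|^2$ are summable. The quantity $\|x_k-x\|^2+\alpha\gamma\|b_k\|^2$ converges along even $k$, and hence along all $k$ because $s_k\to0$. Lemma \ref{close} applies.
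\end{proof}

Table \ref{tab} summarizes the comparison.

\begin{table}[htbp]
\centering\small
\caption{Convergence results for the ORFBS algorithm.}\label{tab}
\begin{tabular}{l|l|l}
\hline
Result & Steps & Bound\\
\hline
\cite{CMT} ($C=0$) & constant & $3\lambda L<1$\\
\cite{YZT} & constant & implies $\lambda L+\lambda/(2\beta)<1/6$\\
\cite{Roldan} & constant & \eqref{roldan}\\
Theorem \ref{main} & variable, subject to (b) & $\limsup_kL^2q_kq_{k+1}<1$\\
Theorem \ref{longshort} & alternating, one step small & $\lambda_{k-1}+\lambda_k<\chi$\\
\hline
\end{tabular}
\end{table}

\section{Sharpness of the step-size conditions}

\begin{definition}
Given $L$ and $\beta$, a positive sequence $\{\lambda_k\}$ is \emph{safe} if the iterates \eqref{alg} satisfy \eqref{concl}, for some $\bar x\in Z$, for every instance of Problem 1 with these constants and all starting points.
\end{definition}

\subsection{Periodic step sizes}

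A periodic sequence satisfies (b) exactly when $\sigma_k$ is constant, that is, when $\lambda_{k+2}=\lambda_k$ for all $k$.

\begin{theorem}\label{periodic}
Let $L>0$, and let $\{\lambda_k\}$ be a positive periodic sequence that violates {\rm(b)}. Then there are skew linear operators $A,B$ on $\R^2$, with $\|B\|\le L$ and $\operatorname{zer}(A+B)=\{0\}$, for which \eqref{alg} with $C=0$ has an unbounded orbit. In particular, {\rm(b)} is necessary for a periodic sequence to be safe.
\end{theorem}

\begin{proof}
Let $n$ be a period and extend the sequence to $k\in\mathbb Z$. Let $\lambda_-<\Lambda<\lambda_+$ be its minimum, geometric mean and maximum. For $z\in\mathbb C$ with $|z|\ne1/\Lambda$, the system
\[
W_k=1-\lambda_kzW_{k+1}
\]
has a unique $n$-periodic solution $W_k(z)$, because its determinant is $1-(-\Lambda z)^n$. The functions $W_k$ are rational with real coefficients. Define
\[
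G(z)=\sum_{k=0}^{n-1}\frac{\lambda_kW_k(z)}{1-\lambda_kz}.
\]

We first show that $G$ is not even. It has no pole at $-1/\lambda_\pm$. If it were even, it would have no pole at $1/\lambda_\pm$ either, so
\begin{equation}\label{residue}
\sum_{0\le k<n,\ \lambda_k=\lambda_\pm}W_k(1/\lambda_\pm)=0.
\end{equation}
Iterating the system forwards and backwards gives
\begin{align*}
W_k(z)&=\sum_{j\ge0}\lambda_k\cdots\lambda_{k+2j-1}\,z^{2j}\,(1-\lambda_{k+2j}z),&&|z|<1/\Lambda,\\
W_k(z)&=\sum_{j\ge0}\frac{1}{\lambda_{k-1}\cdots\lambda_{k-2j-1}\,z^{2j+1}}\Big(1-\frac1{\lambda_{k-2j-2}z}\Big),&&|z|>1/\Lambda.
\end{align*}
All terms of the first series are nonnegative at $z=1/\lambda_+$, and all terms of the second are nonnegative at $z=1/\lambda_-$. By \eqref{residue} and periodicity, the steps equal $\lambda_+$ on one whole parity class of indices and $\lambda_-$ on the other. This contradicts the hypothesis.

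For purely imaginary $z$ we have $\overline{G(z)}=G(-z)$. We can therefore fix $z\in i\R$ with $|z|<\min\{L,1/\Lambda\}$ and $\operatorname{Im}G(z)\ne0$. On $\mathbb C\cong\R^2$, let $Bx=zx$ and $Ax=(it-z)x$ with $t\in\R$. Then \eqref{alg} becomes
\[
d_k=\frac{-it\lambda_k}{1-\lambda_kz+it\lambda_k}\,x_k,\qquad s_k=d_k-\lambda_{k-1}zs_{k-1},\qquad x_{k+1}=x_k+s_k.
\]
The linear map $(x_0,s_{-1})\mapsto(x_n,s_{n-1})$ depends continuously on $t$. At $t=0$ its eigenvalues are $1$, with eigenvector $(1,0)$, and $(-\Lambda z)^n\ne1$. So for small $t$ it has an eigenvalue $\mu(t)$ with an eigenvector that tends to $(1,0)$ as $t\to0$.

Start the iteration at this eigenvector, and put $y_k=x_k-\lambda_{k-1}zW_ks_{k-1}$. Then $y_{k+1}=x_k+W_ks_k$, so $y_{k+1}-y_k=W_kd_k$. Also $y_n=\mu(t)y_0$, and $y_0,x_0,\dots,x_{n-1}$ all tend to $1$ as $t\to0$. Summing over one period gives $\mu(t)=1-itG(z)+o(t)$, and hence
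\[
|\mu(t)|^2=1+2t\operatorname{Im}G(z)+o(t).
\]
For small $t\ne0$ of the appropriate sign, $x_{jn}=\mu(t)^jx_0$ is unbounded.
\end{proof}

\begin{corollary}\label{mean}
For the instances of Problem 1 with $C=0$, there is a safe periodic sequence with arithmetic mean $\bar\lambda>0$ if and only if $\bar\lambda<1/(2L)$.
\end{corollary}

\begin{proof}
If $\bar\lambda<1/(2L)$, apply Theorem \ref{longshort} with $S=2\bar\lambda$ and $\beta$ large. Conversely, a safe periodic sequence satisfies $\lambda_{k-1}+\lambda_k=2\bar\lambda$ by Theorem \ref{periodic}. If $\bar\lambda\ge1/(2L)$, take $H=\R$, let $A$ be the normal cone of $\{0\}$, and let $Bx=x/(2\bar\lambda)$. Then $x_k=(-1)^k\lambda_k$ satisfies \eqref{alg} and does not converge.
\end{proof}

\subsection{Perturbations of a constant step size}

The next theorem shows that neither of the two summability requirements in (b) can be relaxed.

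\begin{theorem}\label{envelope}
Let $\lambda>0$ satisfy \eqref{range}, and let $\{\varepsilon_k\}_{k\ge1}$ and $\{\delta_k\}_{k\ge1}$ be positive and nonincreasing. The following are equivalent.
\begin{itemize}
\item[\rm(1)] Every positive sequence $\lambda_k\to\lambda$ with $|\lambda_k-\lambda|\le\varepsilon_k$ and $|\lambda_{k+1}-\lambda_k|\le\delta_k$ for $k\ge1$ is safe.
\item[\rm(2)] $\sum_k\min\{\varepsilon_k^2,\delta_k\}<\infty$.
\end{itemize}
\end{theorem}

Necessity rests on the following construction. Its orbit follows a curve of translated Gaussians on a slowly shrinking mesh, a device that Bauschke and Tran Thanh Tung \cite{BT} used to disprove strong convergence of Ces\`aro means. Here the steps oscillate in resonance with $\|Bx_k\|^2$ and drive the orbit to infinity.

\begin{lemma}\label{construction}
Let $\lambda,L>0$, and let $\{\varepsilon_k\}_{k\ge1}$ be positive and nonincreasing with $\sum_k\varepsilon_k^2=\infty$. Then there are positive steps $\lambda_k\to\lambda$ with $|\lambda_k-\lambda|\le\varepsilon_k$ and $|\lambda_{k+1}-\lambda_k|\le\varepsilon_k^2$ for $k\ge1$, and an instance of Problem 1 with $C=0$ and $B$ skew linear, such that an orbit of \eqref{alg} satisfies $\|x_k\|\to\infty$.
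\end{lemma}

\begin{proof}
The construction involves a constant $M\ge2$, which is chosen in Step 6. All estimates are asserted for indices beyond a threshold that may depend on $M$. The constants in $O(\cdot)$, and the constants $T,\tau_0,c$ below, do not depend on $M$.

\emph{Step 1: the curve.} Let $H=L^2(\R;\mathbb C)$, with the real part of the usual inner product. Put $\vartheta=L^2/(3+3\lambda^2L^2)$ and define a positive function $m$ by
\[
\frac{m(\xi)^2}{Q(\xi)}=\vartheta(2+\cos\xi),\qquad Q=1+\lambda^2m^2.
\]
Then $0<\inf m\le\sup m\le L$. Let $B$ be multiplication by $im$, which is skew and $L$-Lipschitz. Define real-valued functions $u(t)\in H$ by
\[
u(t)(\xi)=\pi^{-1/4}e^{-(\xi-t)^2/2}\,Q(\xi)^{-1/2}.
\]
Primes on $u$ denote derivatives in $t$. With $\Gamma(\tau)=e^{-\tau^2/4}$, Gaussian integration gives
\begin{equation}\label{gauss}
\begin{gathered}
\ip{Qu(t)}{u(\tilde t)}=\Gamma(t-\tilde t),\qquad\|Q^{1/2}u'\|^2=\tfrac12,\qquad\|Q^{1/2}u''\|^2=\tfrac34,\\
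2\ip{m^2u'(t)}{u(t)}=\frac{d}{dt}\,\vartheta\big(2+e^{-1/4}\cos t\big)=-\vartheta e^{-1/4}\sin t.
\end{gathered}
\end{equation}

\emph{Step 2: the mesh.} Fix a smooth function $\psi_0\ge0$, supported in $[1,2]$, such that
\[
\lambda\vartheta e^{-1/4}\int\psi_0(t)\sin t\,dt=4\pi+1.
\]
Put $N=\|\psi_0\|_\infty+\|\psi_0'\|_\infty$, $K=2+2N$, and
\[
\bar\omega_k=(K^2\varepsilon_k^{-2}+Mk)^{-1/2},\qquad\omega_1=\bar\omega_1,\qquad\omega_{k+1}=\max\{\bar\omega_{k+1},\ \omega_k-\omega_k^{5/2}\}.
\]
Then $\bar\omega_k\le\omega_k<1$ and $\omega_k\downarrow0$. Since $\bar\omega_k^2\ge\frac12\min\{\varepsilon_k^2/K^2,1/(Mk)\}$, Cauchy condensation gives $\sum_k\omega_k^2=\infty$. For large $k$,
\begin{equation}\label{mesh}
\tfrac M4\,\omega_k^3\le\omega_k-\omega_{k+1}\le\omega_k^{5/2}.
\end{equation}
The upper bound holds by definition. For the lower bound, either $\omega_k-\omega_{k+1}=\omega_k^{5/2}$, or $\omega_{k+1}=\bar\omega_{k+1}$ and then $\omega_{k+1}^{-2}-\omega_k^{-2}\ge M$.

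Let $t_1=0$ and $t_{k+1}=t_k+\omega_k$. Put $I_n=\{k:2\pi n\le t_k<2\pi(n+1)\}$ and $\Omega_n=\max_{k\in I_n}\omega_k$. By \eqref{mesh}, $\omega_k=\Omega_n(1+o(1))$ uniformly on $I_n\cup I_{n+1}$. Hence $\sum_{k\in I_n}\omega_k^2\sim2\pi\Omega_n$ and $\sum_n\Omega_n=\infty$.

Call $n$ \emph{regular} if $\omega_k\le2\bar\omega_k$ for all $k\in I_n$. If $n$ is large and not regular, then $\omega_k>\bar\omega_k$ for all $k\in I_{n+1}$. For those $k$,
\[
\omega_k^2\le\omega_{k-1}^2=\frac{\omega_{k-1}-\omega_k}{\sqrt{\omega_{k-1}}}\le2\big(\sqrt{\omega_{k-1}}-\sqrt{\omega_k}\big).
\]
So the sum of $\Omega_n$ over the nonregular $n$ is finite.

\emph{Step 3: the steps and the orbit.} Define
\begin{gather*}
\psi(t)=\sum_{n\text{ regular}}\psi_0(t-2\pi n),\qquad\rho(t)=\lambda\vartheta e^{-1/4}\psi(t)\sin t-2,\\
\lambda_k=\lambda+\omega_k\psi(t_k),\qquad R_1=1,\qquad R_{k+1}=R_ke^{\omega_k^2\rho(t_k)},\qquad x_k=R_ku(t_k).
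\end{gather*}
Each derivative of $\psi$ and $\rho$ is bounded independently of $M$. If $\psi(t_k)$ or $\psi(t_{k+1})$ is nonzero, then $k\in I_n$ for a regular $n$, so $\omega_k\le2\varepsilon_k/K$. In that case
\[
|\lambda_k-\lambda|\le N\omega_k\le\varepsilon_k,\qquad|\lambda_{k+1}-\lambda_k|\le N\omega_k^2\le\varepsilon_k^2,
\]
and otherwise both differences vanish.

The integral of $\rho$ over $[2\pi n,2\pi(n+1)]$ is $1$ when $n$ is regular. Comparing with Riemann sums, $\sum_{k\in I_n}\omega_k^2\rho(t_k)=\Omega_n(1+o(1))$ for regular $n$. For every $n$, the sum of the absolute values of these terms is $O(\Omega_n)$. Step 2 therefore gives $R_k\to\infty$, and so $\|x_k\|\to\infty$.

It remains to find $A$. With $s_k=x_{k+1}-x_k$, define
\[
p_k=x_{k+1}+\lambda_{k-1}Bs_{k-1},\qquad a_k=\frac{x_k-p_k}{\lambda_k}-Bx_k,
\]
\[
F_k=-\lambda(a_k+Bp_k)=\frac{\lambda}{\lambda_k}(I-\lambda_kB)(s_k+\lambda_{k-1}Bs_{k-1}).
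\]
We shall prove that, for some $k_0$,
\begin{equation}\label{goal}
\ip{F_k}{p_k}\le0\quad(k\ge k_0),\qquad\ip{F_k-F_j}{p_k-p_j}\le0\quad(k>j\ge k_0).
\end{equation}
Since $B$ is skew, this says that $\{(0,0)\}\cup\{(p_k,a_k):k\ge k_0\}$ is a monotone set. Let $A$ be a maximally monotone extension. Then $0\in\operatorname{zer}(A+B)$ and $p_k=J_{\lambda_kA}(x_k-\lambda_kBx_k)$, so \eqref{alg} holds for $k\ge k_0$. Shifting all indices by $k_0$ preserves the bounds on the steps, because $\{\varepsilon_k\}$ is nonincreasing. Thus the lemma follows from \eqref{goal}.

\emph{Step 4: a single point.} Write $\omega=\omega_k$ and evaluate $u,\psi,\rho$ at $t_k$. By \eqref{mesh}, $\omega_{k-1}=\omega+o(\omega^2)$. Taylor's formula gives $\lambda_{k-1}\lambda_k=\lambda^2+2\lambda\omega\psi+O(\omega^2)$ and
\begin{align*}
s_k/R_k&=\omega u'+\omega^2(\rho u+\tfrac12u'')+o(\omega^2),\\
s_{k-1}/R_k&=\omega u'+\omega^2(\rho u-\tfrac12u'')+o(\omega^2).
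\end{align*}
The imaginary parts of $F_k$ and $p_k$ are $O(R_k\omega^2)$ and $O(R_k\omega)$, respectively. Their real parts satisfy
\begin{align*}
\frac{\lambda_k}{\lambda}\operatorname{Re}F_k&=s_k+\lambda_{k-1}\lambda_km^2s_{k-1}\\
&=R_k\Big[\omega Qu'+\omega^2\Big(\rho Qu+2\lambda\psi m^2u'+\tfrac12(1-\lambda^2m^2)u''\Big)+o(\omega^2)\Big],\\
\operatorname{Re}p_k&=R_k[u+\omega u'+o(\omega)].
\end{align*}
By \eqref{gauss}, $\ip{Qu'}{u}=0$ and $\rho\ip{Qu}{u}+2\lambda\psi\ip{m^2u'}{u}=-2$. Since $|1-\lambda^2m^2|\le Q$, we obtain, for large $k$,
\begin{equation}\label{diag}
\ip{F_k}{p_k}\le R_k^2\omega_k^2\Big(-2+\frac12+\frac{\sqrt3}{4}+o(1)\Big)\le-R_k^2\omega_k^2.
\end{equation}

\emph{Step 5: distant pairs.} Let $j<k$ and $\tau=t_k-t_j$, and write $u_k=u(t_k)$ and $u_k'=u'(t_k)$. Each $t$-derivative of $u(t)(\xi)$ is $O(e^{-2|\xi-t|})$. So Taylor's formula also gives the pointwise estimates
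\[
F_k/R_k=\omega_kQu_k'+O\big(\omega_k^2e^{-2|\xi-t_k|}\big),\qquad p_k/R_k=u_k+O\big(\omega_ke^{-2|\xi-t_k|}\big).
\]
By \eqref{gauss},
\[
\ip{F_k}{p_j}+\ip{F_j}{p_k}=R_jR_k\big[-(\omega_j-\omega_k)\Gamma'(\tau)+O(\omega_j^2e^{-\tau})\big],
\]
and the first term in the bracket is nonnegative. Moreover, $\log(R_k/R_j)=O(\omega_j\tau)$, so $R_k\le R_je^{\tau/2}$ for large $j$. With \eqref{diag}, this gives
\[
\ip{F_k-F_j}{p_k-p_j}\le-R_j^2\omega_j^2\big(1-O(e^{-\tau/2})\big).
\]
Hence there is $T$, independent of $M$, such that \eqref{goal} holds whenever $\tau>T$ and $j$ is large.

\emph{Step 6: nearby pairs.} Let $0<\tau\le T$, and put $\omega=\omega_j$, $\Delta=\omega_j-\omega_k$ and $\Delta'=\omega_{j-1}-\omega_{k-1}$. For large $j$ we have $\omega/2\le\omega_i\le2\omega$ for $j-1\le i\le k$. Summing \eqref{mesh} gives
\begin{equation}\label{Delta}
\Delta,\Delta'\ge\tfrac M{16}\,\omega^2\tau,\qquad\Delta,\Delta'=O(\omega\tau),\qquad\Delta'-\Delta=O(\omega^2).
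\end{equation}
The quantities $t_{k\pm1}$, $R_{k\pm1}/R_k$, $\lambda_k$ and $\lambda_{k-1}$ are explicit smooth functions of $(t_k,\omega_k,\omega_{k-1})$. Thus $F_k=R_k\Phi(t_k,\omega_k,\omega_{k-1})$ and $p_k=R_k\Psi(t_k,\omega_k,\omega_{k-1})$, where $\Phi,\Psi:\R\times[0,1]^2\to H$ and their derivatives up to order three are bounded independently of $M$. Moreover,
\[
\Phi(t,y,y')=(I-\lambda B)\big(yu'(t)+\lambda y'Bu'(t)\big)+\Phi_2(t,y,y'),\qquad\Psi(t,y,y')=u(t)+\Psi_1(t,y,y'),
\]
where, for every $t$, $\Phi_2$ vanishes to second order and $\Psi_1$ vanishes at $y=y'=0$.

For $y,y'\le2\omega$, the $t$-derivatives of $\Phi_2$ and $\Psi_1$ are therefore $O(\omega^2)$ and $O(\omega)$, and their derivatives in $y,y'$ are $O(\omega)$ and $O(1)$. By \eqref{Delta}, their increments between the indices $j$ and $k$ are $O(\omega^2\tau)$ and $O(\omega\tau)$, respectively. Using also $R_k/R_j=1+O(\omega\tau)$ and $\omega_{j-1}=\omega+O(\omega^2)$, we obtain
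\begin{align*}
(p_k-p_j)/R_j&=u_k-u_j+O(\omega\tau),\qquad\qquad(F_k-F_j)/R_j=O(\omega\tau),\\
\operatorname{Re}(F_k-F_j)/R_j&=\omega Q(u_k'-u_j')-(\Delta+\lambda^2\Delta'm^2)u_k'+O(\omega^2\tau).
\end{align*}
The function $u_k-u_j$ is real and has norm $O(\tau)$, and $\ip{Q(u_k'-u_j')}{u_k-u_j}=0$ by \eqref{gauss}. Hence
\begin{equation}\label{near}
R_j^{-2}\ip{F_k-F_j}{p_k-p_j}=-\Delta\ip{u_k'}{u_k-u_j}-\lambda^2\Delta'\ip{m^2u_k'}{u_k-u_j}+O(\omega^2\tau^2).
\end{equation}

We have $u_k-u_j=\tau u_k'+O(\tau^2)$, and $\|u'\|$ and $m$ are bounded away from zero. So there is $\tau_0>0$ such that, for $\tau\le\tau_0$, both inner products on the right of \eqref{near} are at least a fixed positive multiple of $\tau$. For $\tau_0<\tau\le T$, \eqref{Delta} lets us replace $\Delta'$ by $\Delta$ at a cost of $O(\omega^2\tau^2)$. The two main terms then add up to
\[
-\Delta\ip{Qu_k'}{u_k-u_j}=\Delta\,\Gamma'(\tau)\le-\tfrac12e^{-T^2/4}\Delta\tau.
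\]
In both cases, \eqref{Delta} bounds the right side of \eqref{near} by $(-cM+O(1))\omega^2\tau^2$ for some $c>0$. Choose $M$ so that this is negative, and then choose $k_0$ large. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{envelope}]
If (2) fails, Lemma \ref{construction} applied to $\min\{\varepsilon_k,\sqrt{\delta_k}\}$ shows that (1) fails.

Assume (2), and let $\{\lambda_k\}$ be as in (1). Condition (a) holds by Remark \ref{remconst}. Let $E=\{n\ge0:\varepsilon_{2^n}^2\le\delta_{2^n}\}$. By Cauchy condensation,
\[
\sum_{n\in E}2^n\varepsilon_{2^n}^2+\sum_{n\notin E}2^n\delta_{2^n}<\infty.
\]
For $2^n\le k<2^{n+1}$, put $y_k=\lambda$ if $n\in E$ and $y_k=\lambda_k$ otherwise. Then $\sum_k(\lambda_k-y_k)^2<\infty$ and
\[
\sum_{k\ge1}|y_{k+1}-y_k|\le\sum_{n\notin E}2^n\delta_{2^n}+2\sum_{n\in E}\varepsilon_{2^n}<\infty,
\]
because $\varepsilon_{2^n}=O(2^{-n/2})$ on $E$. So (b) holds by Remark \ref{remvar}, and Theorem \ref{main} applies.
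\end{proof}

\section{Applications}

The primal-dual algorithm of \cite[Theorem 4.1]{YZT} is \eqref{const} applied in a product space, so Theorems \ref{main} and \ref{longshort} carry over to it directly. In this section we use Lemma \ref{key} to remove the global Lipschitz assumption.

\medskip
\textbf{Problem 2.} Solve \eqref{prob} under the assumptions of Problem 1, except that $B:H\to H$ is only monotone and continuous.
\medskip

Choose $\bar\lambda\in(0,2\beta)$, $\lambda_{-1}\in(0,\bar\lambda]$, a summable sequence $\xi_k\ge0$, and $\theta\in(0,1)$ such that
\[
\delta:=2-\frac{\bar\lambda}{2\beta}-\frac1{(1-\theta)^2}>0.
\]
At iteration $k$, try $\lambda=2^{-i}\min\{\bar\lambda,(1+\xi_k)\lambda_{k-1}\}$ for $i=0,1,\dots$, and compute
\[
p=J_{\lambda A}(x_k-\lambda Bx_k-\lambda Cx_k),\qquad x^+=p-e_k.
\]
Set $\lambda_k=\lambda$ and $x_{k+1}=x^+$ at the first trial for which
\begin{equation}\label{test}
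\lambda\|Bx^+-Bx_k\|\le\theta\big(\|p-x_k\|+\|e_k\|\big).
\end{equation}
When $e_k=0$, this is the test of Tseng \cite{Tseng}.

\begin{theorem}\label{ls}
In the setting of Problem 2, each linesearch terminates. If $B$ is Lipschitz on bounded sets, then \eqref{concl} holds for some $\bar x\in Z$. If $H$ is finite-dimensional, then $\{x_k\}$ converges to a point of $Z$ without further assumptions.
\end{theorem}

\begin{proof}
By Lemma \ref{facts}(ii), $p$ and $x^+$ converge as $\lambda\downarrow0$, so the left side of \eqref{test} tends to zero. If all trials fail, then $e_k=0$, $x^+=p\to x_k$, and
\[
\|p-x_k\|/\lambda<\|Bp-Bx_k\|/\theta\to0.
\]
The inclusion \eqref{resid} for the trial points then gives $x_k\in Z$. But in that case $x^+=p=x_k$ and the test holds, a contradiction.

Fix $x\in Z$. The test and Young's inequality give
\begin{equation}\label{etest}
\|e_{k+1}\|^2\le\frac{\theta^2}{1-\theta}\|d_k\|^2+\theta\|e_k\|^2,\qquad
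2|\ip{d_k}{e_k}|\le\frac{\theta}{1-\theta}\|d_k\|^2+\frac{1-\theta}{\theta}\|e_k\|^2.
\end{equation}
Define $\nu>0$ by $1+\nu=1/(\theta(1-\theta))$. Multiplying the first inequality by $1+\nu$ and adding the second, we find that
\[
D_k\ge\delta\|d_k\|^2+\nu\|e_{k+1}\|^2-\nu\|e_k\|^2.
\]
For $k\ge1$, put $V_k=\|w_k-x\|^2+\sigma_{k-1}\|b_{k-1}\|^2+\nu\|e_k\|^2$. Since $\sigma_k\le(1+\xi_{k-1})(1+\xi_k)\sigma_{k-1}$, inequality \eqref{energy} yields
\[
V_{k+1}+\delta\|d_k\|^2+h_k\le(1+\xi_{k-1})(1+\xi_k)V_k.
\]
Thus $\{V_k\}$ converges, $\{x_k\}$ is bounded, and $\sum_k(\|d_k\|^2+h_k)<\infty$. By \eqref{etest}, $e_k\to0$. By Lemma \ref{qf}, $\lambda_k$ has a limit $\lambda_\infty\ge0$.

In both cases of the theorem, $B$ is uniformly continuous and bounded on bounded sets. If $\lambda_\infty>0$, then $g_k\to0$ and $V_k-\|x_k-x\|^2-\lambda_\infty^2\|b_k\|^2\to0$, so Lemma \ref{close} gives \eqref{concl}.

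Suppose that $B$ is Lipschitz on bounded sets. Every trial point satisfies $\|p-x\|\le\|x_k-x\|+\bar\lambda\|b_k+c_k\|$. Hence all iterates and trial points lie in one bounded set, on which $B$ has a Lipschitz constant $L'>0$. Since $\|x^+-x_k\|\le\|p-x_k\|+\|e_k\|$, every trial with $\lambda\le\theta/L'$ is accepted. Therefore $\lambda_k\ge\min\{\lambda_{k-1},\theta/(2L')\}$, and $\lambda_\infty>0$.

It remains to treat the case where $H$ is finite-dimensional and $\lambda_\infty=0$. Then the first trial, which is at least $\lambda_{k-1}$, is rejected for infinitely many $k$. Denote its data by $\hat\lambda_k,\hat p_k,\hat x_k^+$, and pass to a subsequence of these $k$ along which $x_k\to\bar x$. We have $\hat\lambda_k\to0$, and $\bar x\in\overline{\operatorname{dom}}\,A$ because $d_k\to0$. By Lemma \ref{facts}(ii), $\hat p_k\to\bar x$, and so $\hat x_k^+\to\bar x$. Rejection gives
\[
\|\hat p_k-x_k\|/\hat\lambda_k<\|B\hat x_k^+-Bx_k\|/\theta\to0,
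\]
so $\bar x\in Z$ by \eqref{resid}. With $x=\bar x$, the convergent sequence $\{V_k\}$ tends to zero along the subsequence. Hence $V_k\to0$ and $x_k\to\bar x$.
\end{proof}

\begin{remark}
Some restriction on the growth of the steps is essential. If $B$ is $L$-Lipschitz, every sequence in $(0,\theta/L]$ passes the test \eqref{test}. By Theorem \ref{periodic}, the test alone cannot guarantee convergence.
\end{remark}

\section{Conclusions and future works}

We extended the convergence theorem for the ORFBS algorithm to variable steps and inexact evaluations, under a condition on the products of consecutive steps. The condition is exact for periodic steps and for perturbations of a constant step under nonincreasing bounds. The same analysis gave the threshold $1/(2L)$ for the mean step when $C=0$, and a linesearch. Three questions remain open.

(i) We do not claim that (b) is necessary for each individual nonperiodic sequence. Can all safe sequences be described?

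(ii) Theorem \ref{longshort} shows that (a) is not necessary for alternating steps. What is the exact region of safe pairs $(\alpha,\gamma)$?

(iii) The example in Lemma \ref{construction} is infinite-dimensional. What is the counterpart of Theorem \ref{envelope} in a fixed finite dimension?

\begin{thebibliography}{99}

\bibitem{BC} H.H. Bauschke and P.L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BT} H.H. Bauschke and Tran Thanh Tung. Ces\`aro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491, 2026.

\bibitem{BD} L.M. Brice\~no-Arias and D. Davis. Forward-backward-half forward algorithm for solving monotone inclusions. \emph{SIAM J. Optim.}, 28:2839--2871, 2018.

\bibitem{CV} V. Cevher and B.C. V\~u. A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators. arXiv:1908.05912, 2019.

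\bibitem{CMT} E.R. Csetnek, Y. Malitsky and M.K. Tam. Shadow Douglas--Rachford splitting for monotone inclusions. \emph{Appl. Math. Optim.}, 80:665--678, 2019. Numbering refers to the preprint arXiv:1903.03393.

\bibitem{FQT} J. Fan, X. Qin and B. Tan. Convergence of an inertial shadow Douglas--Rachford splitting algorithm for monotone inclusions. \emph{Numer. Funct. Anal. Optim.}, 42, 2021.

\bibitem{LM} P.L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.

\bibitem{LT} D.A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas--Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. arXiv:1801.03765, 2018.

\bibitem{MT} Y. Malitsky and M.K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30:1451--1472, 2020.

\bibitem{QGZT} L. Qin, A. Gibali, C. Zhang and Y. Tang. Nonlinear three-operator splitting algorithms with momentum for monotone inclusions. arXiv:2511.14050, 2025.

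\bibitem{Roldan} F. Rold\'an. Forward-reflected-backward and shadow-Douglas--Rachford with partial inverse for solving monotone inclusions. arXiv:2305.17500, 2023.

\bibitem{Tseng} P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38:431--446, 2000.

\bibitem{YZT} H. Yu, C. Zong and Y. Tang. An outer reflected forward-backward splitting algorithm for solving monotone inclusions. arXiv:2009.12493, 2020.

\end{thebibliography}

\end{document}
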